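# Sign Changes of the Memory as Barriers to Learning in Linear Recurrent Neural Networks with Real Poles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the infinite-horizon squared loss of linear recurrent neural networks (RNNs) in modal (real diagonal) form. We show that sign changes of the target's memory kernel $g$ create barriers that width does not remove. Suppose the readout is fitted by least squares and gradient flow trains $m$ initially short time constants. If $g$ is smooth, does not vanish at the initial memory horizon, and its next zero $T$ is simple, then for large $m$ training ends at loss $\int_T^\infty g^2+O(m^{-2})$. For a fast mode followed by a completely monotone tail of opposite sign, this integral is a lower bound at every width, for every coordinatewise descent on the poles from an explicit set of fast initial poles. We also classify the stable targets of finite order. Spurious valleys with loss bounded away from zero exist at all large widths if and only if neither $g$ nor $-g$ is completely monotone. For targets with distinct real poles, the same condition decides whether there is a spurious valley at the true order. The canonical form has no spurious valley at or above the true order.

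## 1. Introduction

Whether gradient methods can learn a linear system depends on how the model is parametrized. For the canonical form, convergence is proved in [8] under a positive-realness condition. For the modal form, [11] exhibits long plateaus and many degenerate stationary points. The two forms are compared in [5], which is our starting point. There the weak quasi-convexity argument of [8] is shown to break down for the modal form, but this does not settle whether modal training is merely slow or actually fails, nor for which targets. The question matters because real diagonal recurrences are widely used [7], often with a reparametrization of each pole [19]. The separation between real and complex poles in [16] concerns targets that real poles can express only with large width or very large weights. Recent work [14] establishes non-convexity and ill-conditioning of pole learning.

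Several older results are close to ours. With all poles tied together, the error of a Laguerre expansion can have several local minima [4, 15]. Uniform approximation by exponential sums has local solutions in different sign classes [2]. Shallow networks can have spurious valleys at any width, for data chosen according to the width [18]. In contrast, the canonical form of sufficient order has no spurious stationary points [17].

Our contributions are the following. We determine the limit of training for wide modal RNNs with a least-squares readout and short initial time constants: they learn a smooth kernel up to its next zero, if that zero is simple, and then stop (Theorem 1). For a class of targets that includes two-mode systems, we prove a sharp barrier at every width, which no reparametrization of individual poles can overcome (Theorem 2). We then show that every stable finite-order target, except those that are completely monotone up to sign, has spurious valleys of non-vanishing loss at all large widths (Theorem 3). No genericity is assumed. The target stays fixed as the width grows, and the poles move independently. Sections 2 and 3 state the results, Section 4 gives an example, and Section 5 lists what remains open. Proofs are in Appendices A to C.

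## 2. Main Results

A modal RNN of width $m$ with input $\xi$ and output $y$ is given by

$$\frac{d}{dt}x(t)=-\operatorname{diag}(a)\,x(t)+\mathbb 1\,\xi(t),\qquad x(0)=0,\qquad y(t)=c\,x(t),$$

with rates $a\in(0,\infty)^m$, time constants $\tau_i=1/a_i$ and readout $c\in\mathbb R^{1\times m}$. For a target with impulse response (memory kernel) $g$, the loss of [5, 11] is

$$\mathcal L(a,c)=\int_0^\infty\Big|g(t)-\sum_{i=1}^m c_ie^{-a_it}\Big|^2dt .$$

**Assumption 1** *The kernel $g\neq0$ is real and belongs to the Sobolev space $H^6(0,\infty)$.*

This holds whenever $g$ has *order $n$*, meaning that $g(t)=c_*e^{A_*t}b_*$ for a minimal realization of dimension $n$ with $A_*$ Hurwitz. It also allows power-law memory.

For distinct rates, the *reduced loss* is $V(a)=\min_c\mathcal L(a,c)$, as in variable projection [6] and in [5, Figure 3]. It extends smoothly to coinciding rates (Lemma 6). Since the Laguerre functions are complete, $\inf\mathcal L=\inf V\to0$ as $m\to\infty$. We consider the flows

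$$\dot a_i=-a_i^{\kappa}\,\partial_iV(a),\qquad \kappa\in\{0,2,4\},\tag{1}$$

where the dot refers to training time. These are the gradient flows in the coordinates $a_i$, $\log a_i$ and $\tau_i$, respectively.

### 2.1. Barrier Analysis

Many fast modes together act like a delay line. We call its length $H(a)=2\sum_i\tau_i$ the *memory horizon*. The first theorem says that training extends the horizon to the next zero of $g$ and no further.

**Theorem 1 (Learning stops at the next sign change)** *Let $I\subset[0,\infty)$ be a compact interval on which $g$ does not vanish. Suppose that $g$ has a first zero $T$ to the right of $I$ and that $g'(T)\ne0$. There exist $\delta,C,m_0>0$, depending only on $g$ and $I$, with the following property. Let $m\ge m_0$, and let the initial rates satisfy $H(a)\in I$ and*

$$\max_i\tau_i\le\delta\quad\text{if }\kappa=4,\qquad\quad \max_ia_i^{3-\kappa}-\min_ia_i^{3-\kappa}\le\Big(\frac m{4T}\Big)^{3-\kappa}\quad\text{if }\kappa\in\{0,2\}.$$

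*Then the flow (1) converges to a nondegenerate local minimizer $a^\circ=(\alpha,\dots,\alpha)$ of $V$, and*

$$|H(a^\circ)-T|\le \frac Cm,\qquad \Big|V(a^\circ)-\int_T^\infty g(t)^2dt\Big|\le \frac C{m^2}.$$

For a natural class of targets we need neither large width, nor a bound on the spread of the rates, nor a particular flow. Call an absolutely continuous path $a(\cdot)$ a *coordinatewise descent* if $\dot a_i\,\partial_iV(a)\le0$ almost everywhere for each $i$. This covers gradient flow after any smooth change of each rate separately, arbitrary time-varying positive learning rates for each coordinate, and sign descent.

**Theorem 2 (A barrier at every width)** *Let*

$$g(t)=c_0e^{-\lambda t}-\int e^{-zt}\,d\mu(z)$$

*be square integrable, where $\mu\ne0$ is a positive measure on $(0,\lambda)$ of mass less than $c_0$. Let $T$ be the unique zero of $g$. Let $m\geq1$, and let the initial rates satisfy*

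$$\min_i a_i>\lambda,\qquad\sum_{i=1}^m\frac{2a_i}{a_i^2-\lambda^2}<T.\tag{2}$$

*Then $V\ge\int_T^\infty g^2$ at all times along every coordinatewise descent. Each flow (1) converges to a nondegenerate local minimizer $a^\circ=(\alpha_m,\dots,\alpha_m)$ that depends only on $g$ and $m$.*

By Theorem 1, the bound is sharp as $m\to\infty$. Any fixed initialization satisfies (2) for the slowed target $g(t/M)$ once $M$ is large, so (2) describes a long-memory regime.

### 2.2. Landscape Analysis

Following [18], a *spurious valley* is a connected component of a set $\{\mathcal L<\ell\}$ on which the infimum of $\mathcal L$ exceeds its global infimum. No continuous path of non-increasing loss can leave one. A kernel is *completely monotone* if $(-1)^kg^{(k)}\geq0$ for all $k\ge0$. For finite order, Bernstein's theorem shows that this means $g$ is a sum of decaying exponentials with positive coefficients.

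**Theorem 3 (Classification of targets)** *Let $g$ have order $n$.*

*(i) If $g$ or $-g$ is completely monotone, the modal loss has no spurious valley at any width $m\ge n$.*

*(ii) Otherwise, there exist $\varepsilon,m_0>0$ such that, at every width $m\ge m_0$, $V$ has a nondegenerate local minimizer with value at least $\varepsilon$, and the modal loss has a spurious valley on which $\mathcal L\ge\varepsilon$.*

*(iii) In case (ii), if $A_*$ has distinct real eigenvalues, there is also a spurious valley at width $m=n$.*

Part (ii) includes kernels that never change sign. Parts (i) and (iii) give a complete answer in the setting of [5, Assumption 1]. For comparison we record the following fact, which is essentially classical [1, 17].

**Proposition 4** *If $g$ has order $n$, the loss in controller canonical form, over stable models of any width $m\ge n$, has no spurious valley.*

## 3. Joint Training of Rates and Readout

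At the limits in Theorems 1 and 2, the best approximation contains the term $t^{m-1}e^{-\alpha t}$. For $m\ge2$ the readout therefore diverges, and a study of the stationary points of $\mathcal L$ cannot detect these traps. They nevertheless capture the joint flow

$$\dot c=-\nabla_c\mathcal L,\qquad \dot a_i=-\eta\,a_i^\kappa\,\partial_{a_i}\mathcal L.\tag{3}$$

**Corollary 5** *In the setting of Theorem 1 or 2, let the initial rates be distinct and let $c(0)$ be arbitrary. There is $\eta_0>0$, depending on the target and the initialization, such that for $0<\eta<\eta_0$ the solution of (3) satisfies $\mathcal L\ge V(a^\circ)$ for all time.*

Multiplying $g$ and $c$ by $\sqrt\eta$ turns (3) into the flow with equal learning rates. So ordinary gradient flow is trapped as well when the target and the initial readout are scaled down enough.

## 4. A Worked Example

Consider $h(t)=2e^{-2t}-e^{-t}$, with transfer function $s/(s^2+3s+2)$. Two real modes represent it exactly. Here

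$$T=\ln2,\qquad \int_0^\infty h^2=\frac16,\qquad\int_T^\infty h^2=\frac1{48}.$$

If all initial rates are at least $4m$, the sum in (2) is at most $2/3<\ln2$. At every width, every coordinatewise descent from such rates leaves at least one eighth of the energy unlearned.

The example also bears on the counting question raised in [5, Appendix B]. Let $g(t)=\sum_{j=1}^NM^{j/2}h(M^jt)$, which has order $n=2N$. Split $m=n$ rates into $N$ non-empty groups $M^ja^{(j)}$. By Lemma 6, $V\to\sum_jV_h(a^{(j)})$ locally uniformly as $M\to\infty$, where $V_h$ is the reduced loss for $h$. Indeed, all-pass factors from other scales tend to $\pm1$, and inner products between scales tend to zero.

By Theorem 2, this limit has a strict local minimum of positive value for each choice of group sizes. For large $M$, Lemma 9(a) then gives at least $\binom{n-1}{N-1}\ge2^{n-1}/(n+1)$ disjoint spurious valleys, no two related by a permutation. The global minimizer is unique up to permutation.

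## 5. Conclusions and Future Work

Modal training can fail permanently on a target that two modes represent exactly, however wide the network is. Among stable finite-order targets, complete monotonicity up to sign is exactly the condition under which wide modal networks have no spurious valleys.

Our dynamical results assume that the readout is optimal or is trained much faster than the rates, and we give no bound on $\eta_0$. Momentum and noise are not covered and may allow escape. For general targets, Theorem 3 leaves open the widths strictly between $n$ and $m_0$.

## Appendix A. The reduced loss

We write $g(t)=\langle e^{-tz}\rangle$, where $\langle\varphi\rangle=\int\varphi(z)\,d\nu(z)$ for a finite complex measure $\nu$ on $\{\operatorname{Re}z\ge0\}$. Three choices of $\nu$ will be used.

- Under Assumption 1, extend $g$ to a real function in $H^6(\mathbb R)$ and use Fourier inversion. Then $\nu$ lives on the imaginary axis and $\int(1+|z|)^5d|\nu|<\infty$.
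- In Theorem 2, take $\nu=c_0\delta_\lambda-\mu$.
- For finite order, take $\langle\varphi\rangle=c_*\varphi(-A_*)b_*$, written as a contour integral in the open right half-plane.

Let $G(s)=\langle1/(s+z)\rangle$ be the transfer function. For a real monic Hurwitz polynomial $D$ of degree $m$, define

$$B(z)=\frac{D(-z)}{D(z)},\qquad r(t)=\langle Be^{-tz}\rangle,\qquad F(s)=\Big\langle\frac B{s+z}\Big\rangle .$$

Let $V$ be the squared $\mathcal H_2$ distance from $G$ to $\{N/D:\deg N<m\}$. For $D=\prod_i(s+a_i)$ this extends the reduced loss to coinciding rates, and $\mathcal L(a,c)\ge V(a)$. In that case $B=\prod_i\frac{a_i-z}{a_i+z}$, and we put

$$u_i=\Big\langle\frac B{a_i+z}\Big\rangle,\qquad v_i=\Big\langle\frac B{a_i-z}\Big\rangle,\qquad w_i=\Big\langle\frac B{(a_i+z)^2}\Big\rangle .$$

Thus $u_i=F(a_i)$ and $w_i=-F'(a_i)$. Also $v_i=F_{a\setminus i}(a_i)$, where $a\setminus i$ omits the $i$th rate. The next lemma restates the classical all-pass error formula and stationarity conditions [12, 13, 15].

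**Lemma 6** *The error of the best approximation is $BF$, and $V=\|r\|_{L^2}^2$. For real rates,*

$$V(a)=V(a\setminus i)-2a_iv_i^2,\qquad \partial_iV=2u_iv_i.\tag{4}$$

**Proof** The polynomial $D(s)D(z)-D(-s)D(-z)$ is divisible by $s+z$. Hence

$$G(s)-B(s)F(s)=\Big\langle\frac{1-B(s)B(z)}{s+z}\Big\rangle$$

has the form $N/D$ with $\deg N<m$. The function $BF$ vanishes, with multiplicity, at the mirror images of the roots of $D$. So it is orthogonal to all such fractions. Since $|B|=1$ on the imaginary axis, $V=\|F\|^2=\|r\|^2$.

Applying this to the target $r_{a\setminus i}$ and the single rate $a_i$ shows that $V(a)$ is the squared distance from $r_{a\setminus i}$ to the span of $e^{-a_it}$. This is the first identity in (4), and it gives smoothness of $V$ by induction. The second identity follows from $v_i+2a_i\partial_iv_i=-u_i$. ■

**Lemma 7** *If $u_i=0$ for all $i$, then $a$ is stationary and*

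$$\partial_i\partial_lV=\frac{2v_iv_l}{a_i+a_l}-2v_iw_i\big(\delta_{il}+\mathbf 1[a_i=a_l]\big).\tag{5}$$

*If also $v_iw_i<0$ for all $i$, then $a$ is a nondegenerate local minimizer.*

**Proof** We have $\partial_l\partial_iV=2v_i\partial_lu_i$ and $\partial_lB=B\,\big(\frac1{a_l-z}-\frac1{a_l+z}\big)$. By partial fractions,

$$\partial_lu_i=\frac{u_i+v_l}{a_i+a_l}-\Big\langle\frac{B}{(a_i+z)(a_l+z)}\Big\rangle-\delta_{il}w_i .$$

The bracket equals $(u_i-u_l)/(a_l-a_i)=0$ if $a_i\ne a_l$, and $w_i$ otherwise. This proves (5). The first matrix in (5) is a Gram matrix. Under the sign condition, the remaining term is block diagonal with positive definite blocks. ■

We now express the flow in time constants. Put $f_k=\langle z^kB\rangle$. Keeping $B$ fixed, define for a free real variable $\sigma$

$$U(\sigma)=\Big\langle\frac B{1+\sigma z}\Big\rangle,\qquad\Gamma(\sigma)=U(\sigma)U(-\sigma).$$

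Then $u_i=\tau_iU(\tau_i)$ and $v_i=\tau_iU(-\tau_i)$, so (1) becomes

$$\dot\tau_i=2\tau_i^{4-\kappa}\,\Gamma(\tau_i).\tag{6}$$

The function $\Gamma$ is even, with $\Gamma(0)=f_0^2$ and $\Gamma''(0)=2(2f_0f_2-f_1^2)$. A coordinate $\tau_i=0$ contributes the factor $1$ to $B$.

**Lemma 8** *Suppose that $\int(1+|z|)^3d|\nu|<\infty$, and that $|1\pm\sigma z|$ is bounded away from zero for $z\in\operatorname{supp}\nu$ and $0\le\sigma\le\rho$. A positive solution of (6) that keeps $\max_i\tau_i\le\rho$ exists and stays positive for all time. At each of its limit points, $\Gamma(\tau_i)=0$ whenever $\tau_i>0$. If $f_0\neq0$ at every limit point, then all limit points have positive coordinates.*

**Proof** We have $\Gamma(\sigma)\ge f_0^2-C\sigma^2$, so no coordinate reaches zero in finite time. The derivative $\dot V=-4\sum_i\tau_i^{4-\kappa}\Gamma(\tau_i)^2$ is integrable and uniformly continuous in time, so it tends to zero. If $f_0\neq0$ on the compact limit set, then $f_0^2$ is eventually bounded away from zero. From then on, every sufficiently small $\tau_i$ increases. ■

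## Appendix B. Valleys and local minimizers

Let $g$ have finite order. In the coordinate $\zeta=(a-1)/(a+1)$, the factor $(a-z)/(a+z)$ is continuous for $|\zeta|\le1$ and $\operatorname{Re}z>0$. So $V$ extends continuously to the simplex

$$\Sigma=\{0\le a_1\le\dots\le a_m\le\infty\}.$$

For the canonical form, $V$ extends to the compact set $\Sigma'$ of real monic polynomials of degree $m$ whose roots $\zeta_i$ lie in the closed unit disc. A real root or a conjugate pair on the circle contributes a factor $\pm1$ to $B$, so it can be omitted without changing $V$.

**Lemma 9** *(a) Let $K\subset(0,\infty)^m$ be compact with $\ell=\min_{\partial K}V>\min_KV$. Then $\{(a,c):a\in K,\ \mathcal L<\ell\}$ is a non-empty union of components of $\{\mathcal L<\ell\}$, and $\mathcal L\ge\min_KV$ on it. This holds for any $g$.*

*(b) For $g$ of finite order, the modal loss has a spurious valley if and only if some component of some set $\{V<\ell\}\subset\Sigma$ contains no global minimizer of $V$. The same holds for the canonical loss with $\Sigma'$.*

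**Proof** Part (a) holds because $\mathcal L\ge V$, with equality at the optimal readout on the dense set of distinct rates.

For (b), let $W$ be a component of $\{V<\ell\}$. It is relatively open and path-connected, since $\Sigma$ and $\Sigma'$ are semialgebraic. By compactness, $V$ attains its minimum on $W$. The interior points of $W$ are dense in $W$ and form a path-connected set. Indeed, a path can be moved inside by contracting slightly toward the center of $\Sigma$, or by shrinking the roots in $\Sigma'$.

These interior points, with their optimal readouts, lie in one component of $\{\mathcal L<\ell\}$. That component projects into $W$, after sorting the rates in the modal case, so its infimum is $\min_WV$. Every component arises in this way up to permutation, since it contains a point lying over the interior and $\mathcal L$ is convex in the readout. ■

**Lemma 10** *Let $g$ have finite order. At a local minimizer of $V$ on $\Sigma$ with $V>0$, we have $0<a_i<\infty$, $v_i\neq0$ and $u_i=0$ for all $i$.*

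**Proof** By symmetry, the point is a local minimizer on $[0,\infty]^m$. The rational function $F_{a\setminus i}$ is not zero. So the term $2a_iF_{a\setminus i}(a_i)^2$ subtracted in (4) is positive for all but finitely many $a_i$, and it vanishes at $0$ and $\infty$. It must therefore be positive at a local minimizer. Then $\partial_iV=0$ gives $u_i=0$. ■

## Appendix C. Proofs of theorems

**Proof (Theorem 1)** We use the Fourier representation. Constants in this proof do not depend on $m$. Replacing $g$ by $-g$ if necessary, assume $g>0$ on $[\min I,T)$. Choose $0<\epsilon<T-\max I$ such that $g'<0$ and $2gg''-g'^2<0$ on $J=[T-\epsilon,T+\epsilon]$.

*Estimates.* On the imaginary axis, $|B|=1$ and $|1\pm\sigma z|\ge1$. From $B(i\omega)=\exp(-2i\sum_j\arctan\tau_j\omega)$ we get

$$|B(z)-e^{-Hz}|\le\tfrac13H\tau_{\max}^2|z|^3 .$$

For $H\le2T$, this and Plancherel's theorem give

$$f_k=(-1)^kg^{(k)}(H)+O(\tau_{\max}^2)\quad(k=0,1,2),\qquad V=\int_H^\infty g^2+O(\tau_{\max}^2).\tag{7}$$

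The derivatives of $U$ up to order three are uniformly bounded. Hence $\Gamma'(\sigma)=2(2f_0f_2-f_1^2)\sigma+O(\sigma^2)$ and $|\Gamma'(\sigma)|\le C|\sigma|$. So there are $\rho,\gamma>0$ such that the following hold whenever $\tau_{\max}\le\rho$.

- (A) If $\min I\le H\le T-\epsilon$, then $f_0>0$ and $\Gamma\ge\gamma$ on $[0,\rho]$.
- (B) If $H\in J$, then $\Gamma$ is strictly decreasing on $[0,\rho]$. Moreover, $\langle Bz\chi\rangle>0$ for $\chi=(1-\sigma z)^{-1}$, $(1+\sigma z)^{-2}$ and $(1-\sigma^2z^2)^{-1}$, with $0\le\sigma\le\rho$.
- (C) If $H=T+\epsilon$, then $f_0<0$.

Shrink $\rho$ so that $e^{C\rho^2/(2\gamma)}\le2$. Set $\delta=\rho/4$ and take $m_0>4T/\rho$.

*The barrier.* Consider the flow for as long as $\tau_{\max}<\rho$. By (A) and (6), all $\tau_i$ increase while $H\le T-\epsilon$. Thus $H\geq H(a(0))$, and $H$ cannot leave $J$ to the left.

Suppose that $f_0$ vanishes at some first time. Then $H\in J$ by (A) and (C). By (B), $\Gamma(\tau_i)<\Gamma(0)=0$, so all $\dot\tau_i<0$. Also

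$$\frac{\partial f_0}{\partial\tau_i}=-2\Big\langle\frac{Bz}{1-\tau_i^2z^2}\Big\rangle<0 .$$

Hence $\dot f_0>0$, which is impossible at a first zero. Therefore $f_0>0$ and $H<T+\epsilon<2T$ throughout. In particular, $\tau_{\min}<T/m$.

*The time constants stay short.* All $\tau_i$ solve the same scalar time-dependent equation (6), so their order is preserved. Put $\Delta=\int_{\tau_{\min}}^{\tau_{\max}}\sigma^{\kappa-4}d\sigma$. Then

$$\dot\Delta=2\big(\Gamma(\tau_{\max})-\Gamma(\tau_{\min})\big),$$

which is non-positive once $H\in J$. Before that, (A) gives

$$\dot\Delta\le2C\tau_{\max}\,\tau_{\max}^{4-\kappa}\,\Delta\le\frac C\gamma\,\tau_{\max}\dot\tau_{\max}\,\Delta .$$

So $\Delta\le2\Delta(0)$. For $\kappa=4$ this yields $\tau_{\max}\le T/m+2\delta<3\rho/4$. For $\kappa\in\{0,2\}$ it yields

$$a_{\min}^{3-\kappa}\ge\Big(\frac mT\Big)^{3-\kappa}-2\Big(\frac m{4T}\Big)^{3-\kappa}\ge\Big(\frac m{2T}\Big)^{3-\kappa},$$

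so $\tau_{\max}<\rho/2$. These bounds hold initially by the hypotheses. Hence $\tau_{\max}$ never reaches $\rho$.

*The limit.* We apply Lemma 8. At a limit point $H>0$, so some $\tau_i$ is positive and satisfies $\Gamma(\tau_i)=0$. By (A), $H\in J$. By (B), $f_0^2=\Gamma(0)>0$. Therefore all coordinates are positive zeros of the strictly decreasing function $\Gamma$, and they share the value $\tau=H/(2m)$. By (B),

$$U(-\tau)=f_0+\tau\Big\langle\frac{Bz}{1-\tau z}\Big\rangle>0 .$$

So $v_i>0$ and $u_i=0$, and then

$$w_i=w_i-\tau u_i=-\tau^3\Big\langle\frac{Bz}{(1+\tau z)^2}\Big\rangle<0 .$$

By Lemma 7, every limit point is a nondegenerate local minimizer. The limit set is connected, so it is a single point. Finally, $U(\tau)=0$ gives $f_0=O(1/m)$. By (7), $g(H)=O(1/m)$, so $H-T=O(1/m)$ and $V=\int_T^\infty g^2+O(m^{-2})$. ■

**Proof (Theorem 2)** For $a\in(\lambda,\infty)^m$ put

$$\Psi(a)=\int \frac{B(z)}{B(\lambda)}\,d\mu(z),\qquad \mathcal R=\{a\in(\lambda,\infty)^m:\Psi(a)<c_0\},$$

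so that $f_0=B(\lambda)(c_0-\Psi)$. On $[0,\lambda]$, the function $-\log B$ vanishes at $0$ and has the increasing derivative $\sum_i2a_i/(a_i^2-z^2)$. So (2) gives $\Psi<\int e^{(\lambda-z)T}d\mu=c_0$, and the initial point lies in $\mathcal R$.

*Invariance.* Since $\partial_i\log B(z)=2z/(a_i^2-z^2)$ increases in $z$, the function $\Psi$ decreases in each $a_i$. It tends to infinity as $\min_ia_i\downarrow\lambda$. A first exit from $\mathcal R$ must therefore occur where $\Psi=c_0$. There

$$u_i=\int B\Big(\frac1{a_i+\lambda}-\frac1{a_i+z}\Big)d\mu<0,\qquad v_i=\int B\Big(\frac1{a_i-\lambda}-\frac1{a_i-z}\Big)d\mu>0.\tag{8}$$

So all $\partial_iV$ are negative just before the exit. All rates are then non-decreasing and $\Psi$ is non-increasing, a contradiction.

*The loss on $\mathcal R$.* The residual $r$ has $r(0)=f_0>0$ and is eventually negative, so it has a zero $t_1>0$. The function $\varphi(z)=t_1z-\log B(z)$ is convex with $\varphi(0)=0$. With $T'=\varphi(\lambda)/\lambda$, we thus have $\varphi(z)\le T'z$ on $[0,\lambda]$, and

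$$c_0e^{-T'\lambda}=\int e^{-\varphi}d\mu\ge\int e^{-T'z}d\mu .$$

So $g(T')\ge0$, which gives $T'\le T$ and $\varphi(z)\le Tz$. For $t\geq0$ it follows that

$$-r(t_1+t)=\int e^{-\varphi(z)}(e^{-zt}-e^{-\lambda t})\,d\mu\ge\int e^{-Tz}(e^{-zt}-e^{-\lambda t})\,d\mu=-g(T+t)\ge0 .$$

Hence $V=\|r\|^2\ge\int_T^\infty g^2$.

*Convergence.* In the coordinates $\tau$, the closure of $\mathcal R$ is compact in $[0,1/\lambda)^m$, so Lemma 8 applies. A point with $f_0=0$ has some finite rate, because $g(0)>0$. By (8), it cannot be a limit point. So all limit points are stationary points in $\mathcal R$.

At such a point $v_i>f_0/(a_i-\lambda)>0$, so $F(a_i)=0$. The function

$$(s+\lambda)F(s)=c_0B(\lambda)-\int B(z)\frac{s+\lambda}{s+z}\,d\mu$$

has positive derivative for $s>0$. Thus all rates equal one value $\alpha$, and $w_i<0$, so Lemma 7 applies. The equation $F(\alpha)=0$ reads

$$\int\Big(\frac{\alpha-z}{\alpha-\lambda}\Big)^m\Big(\frac{\alpha+\lambda}{\alpha+z}\Big)^{m+1}d\mu(z)=c_0 .$$

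Its left side is strictly decreasing for $\alpha>\lambda$, so the limit point is unique. ■

**Proof (Theorem 3(i))** The argument is a zero count of the kind that is standard for positive exponential sums [2, 9]. Let $\langle\varphi\rangle=\sum_{j=1}^nc_j^*\varphi(\lambda_j)$ with $c^*_j>0$. By Lemma 9(b), it suffices to exclude a local minimizer on $\Sigma$ with $V>0$.

Suppose there is one, with distinct rates $\alpha_1,\dots,\alpha_k$. Put $Q_\pm(z)=\prod_j(\alpha_j\pm z)$ and $R=B/Q_+$. By Lemma 10 and partial fractions,

$$\langle RP\rangle=0\quad\text{for all polynomials }P\text{ of degree less than }k.\tag{9}$$

Since $V>0$, some $\lambda_j$ is not a zero of $B$. So (9) forces $k<n\le m$, and some rate $\alpha=a_i=a_l$ is repeated.

Let $P$ be the product of $\alpha_j-z$ over the rates of odd multiplicity. Then $RP\ge0$ on $(0,\infty)$ and $\langle RP\rangle>0$. By (9), $P=Q_-$, so $W=RQ_-\ge0$. Write $Q_-=(\alpha-z)Q$. The polynomials

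$$Q_+(z)-\frac{Q_-(s)}{Q_+(s)}Q_-(z)\qquad\text{and}\qquad Q_+(z)-\frac{Q_+(\alpha)}{Q(\alpha)}Q(z)$$

are divisible by $s+z$ and $\alpha-z$, respectively. So (9) gives

$$F(s)=\frac{Q_-(s)}{Q_+(s)}\Big\langle\frac W{s+z}\Big\rangle,\qquad v_i=\frac{Q_+(\alpha)}{Q(\alpha)}\Big\langle\frac W{(\alpha-z)^2}\Big\rangle .$$

Therefore $v_iw_i=\langle W/(\alpha+z)\rangle\,\langle W/(\alpha-z)^2\rangle>0$. By (5), the second derivative of $V$ along $e_i-e_l$ is $-4v_iw_i<0$, a contradiction. ■

**Proof (Theorem 3(ii))** By Lemma 9(a) and $\inf V\to0$, it suffices to construct the local minimizers. A large cluster of fast rates contributes approximately $e^{-Tz}$ to $B$, and a large cluster of slow rates contributes approximately $\pm e^{-S/z}$. In this proof we therefore write

$$f_l(T,S)=\langle z^le^{-Tz-S/z}\rangle\quad(l\in\mathbb Z),\qquad\partial_Tf_l=-f_{l+1},\qquad\partial_Sf_l=-f_{l-1}.$$

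Each $f_l$ tends to zero when either variable tends to $+\infty$. By observability, no $n$ consecutive $f_l$ vanish at one point. So each zero of $\Phi=f_0+if_{-1}$ has a *type* $(p,q)$, with $p,q\ge1$, defined by

$$f_l=0\quad(-q\le l\le p-1),\qquad f_p\,f_{-q-1}\neq0 .$$

*Step 1: either $f_0(\cdot,0)$ or $f_{-1}(0,\cdot)$ has a positive zero of odd order, or $\Phi$ has a zero in $(0,\infty)^2$ with $p$ and $q$ both odd.*

At a zero of type $(p,q)$, Taylor expansion gives

$$\Phi(T+x,S+y)=f_p\frac{(-x)^p}{p!}+if_{-q-1}\frac{(-y)^q}{q!}+o(|x|^p+|y|^q).$$

So the zero is isolated, and its index is zero unless $p$ and $q$ are both odd.

Suppose that neither function on the axes changes sign. We may assume $g=f_0(\cdot,0)\ge0$. Then $f_{-1}(T,0)=\int_T^\infty g>0$. Hence $f_{-1}(0,\cdot)\ge0$, and $f_0(0,S)=\int_S^\infty f_{-1}(0,\sigma)\,d\sigma>0$. On both axes, $\Phi$ is thus non-zero with argument in $[0,\pi/2]$.

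If $f_0\ge0$ on the whole quadrant, then $f_{l+1}(T,S)=\int_S^\infty f_l(T,\sigma)\,d\sigma$ gives $f_l\ge0$ for all $l\geq0$. Then $g$ is completely monotone, which is excluded. So $f_0$ is negative somewhere. As it tends to zero with growing $S$, there is a point $(T_1,S_1)$ where $f_0<0$ and $f_{-1}=-\partial_Sf_0<0$. After a small perturbation of this point, $\Phi$ has no zero on the boundary of $[0,T_1]\times[0,S_1]$.

Continue $\theta=\arg\Phi$ from the origin to $(T_1,S_1)$ along the two halves of this boundary.

- On the right side, $\partial_S\theta=1$ wherever $f_0=0$. So $\theta$ stays above $-\pi/2$. It ends in the third quadrant, hence above $\pi$.
- On the top side, $\partial_T\theta=-1$ wherever $f_{-1}=0$. So $\theta$ stays below $\pi$.

The two values differ, so the winding number is non-zero. Some zero inside the rectangle therefore has non-zero index. This proves Step 1.

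*Step 2: a symmetry.* The functional $\langle\varphi\rangle^\sharp=\langle z^{-1}\varphi(1/z)\rangle$ defines another target of order $n$, with $f^\sharp_l(T,S)=f_{-1-l}(S,T)$. At the reciprocal rates, $F^\sharp(s)=\pm s^{-1}F(1/s)$, so $V^\sharp(1/a)=V(a)$. This symmetry exchanges the two axes and exchanges $p$ with $q$. Two cases remain:

- (a) $g$ has a zero $T>0$ of odd order $p$. Here we set $S=0$.
- (b) $\Phi$ has a zero $(T,S)\in(0,\infty)^2$ with odd $p\ge q$.

Below, $f_l$ denotes the value at this point $(T,S)$.

*Step 3: a fast cluster.* Put $\vartheta=T^3/12$, and define the Gould–Hopper polynomials by $e^{X\zeta-\vartheta\zeta^3}=\sum_iP_i(X)\zeta^i$. They satisfy

$$P_i'=P_{i-1},\qquad(i+1)P_{i+1}=XP_i-3\vartheta P_{i-2}.$$

For $i\ge3$, the polynomial $P_i$ has a largest real root $X_i$, and $P_0,\dots,P_{i-1}$ are positive on $[X_i,\infty)$. This is clear for $P_3=X^3/6-\vartheta$. If it holds for $i$, then the recurrence gives $P_{i+1}(X_i)<0$, so $X_{i+1}>X_i$ and it holds for $i+1$. With $X_1=0$, we conclude that

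$$P_p(X_p)=0,\qquad P_{p-1}(X_p)>0,\qquad P_{p+1}(X_p)\ne0\ \text{ if }p\ge3.\tag{10}$$

For a large integer $k$, set

$$h=k^{-2/3},\qquad\tau=\frac{T-hX}{2k},\qquad S'=S-dY,\qquad\tilde B(z)=\Big(\frac{1-\tau z}{1+\tau z}\Big)^ke^{-S'/z},$$

where $d=0$ in case (a) and $d=h^{(p+1)/q}$ in case (b). Let $\chi$ be any of $1$, $(1+\tau z)^{-1}$, $(1+\tau z)^{-2}$ and $(1-\tau^2z^2)^{-1}$. Expanding $-2k\operatorname{artanh}(\tau z)$ shows that

$$\chi\tilde B=e^{-Tz-S/z}\,E_k(X,hz)\,e^{dY/z},$$

where $E_k(X,\zeta)\to e^{X\zeta-\vartheta\zeta^3}$ locally uniformly on $\mathbb C^2$. By Cauchy's estimates, the Taylor coefficients $e_{k,i}(X)$ of $E_k$ in $\zeta$ converge to $P_i(X)$. They are bounded uniformly in $i$, in large $k$ and in bounded $X$. We have

$$\langle z^l\chi\tilde B\rangle=\sum_{i,j\ge0}e_{k,i}(X)\,h^i\,\frac{(dY)^j}{j!}\,f_{l+i-j},\qquad|f_j|\le C^{1+|j|}.$$

In case (b), a non-zero term needs $i\ge p-l+j$ or $j\ge q+1+l+i$. In case (a), it needs $j=0$ and, for $l\ge0$, also $i\ge p-l$. Keeping the leading terms gives, locally uniformly in complex $(X,Y)$,

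$$h^{-p}\langle\chi\tilde B\rangle\to f_pP_p(X),\qquad h^{1-p}\langle z\chi\tilde B\rangle\to f_pP_{p-1}(X).\tag{11}$$

In case (b) we also obtain

$$h^{-p-1}\langle\tilde B/z\rangle\to f_pP_{p+1}(X)+f_{-q-1}\frac{Y^q}{q!},\qquad d^{1-q}\langle\tilde B/z^2\rangle\to f_{-q-1}\frac{Y^{q-1}}{(q-1)!}.\tag{12}$$

Since $q$ is odd, the first limit in (12) vanishes at $(X_p,Y_0)$ for a real $Y_0$. The second limit is non-zero there: either $q=1$, or $p\geq q\ge3$ and $Y_0\ne0$ by (10). So the first limits in (11) and (12) have a common real zero with an invertible triangular Jacobian.

The convergence includes derivatives. Hence, for all large $k$, the equations

$$\Big\langle\frac{\tilde B}{1+\tau z}\Big\rangle=0\qquad\text{and, in case (b),}\qquad\Big\langle\frac{\tilde B}z\Big\rangle=0\tag{13}$$

have a nondegenerate real solution with $\tau>0$. At this solution, (11) gives

$$\Big\langle\frac{\tilde Bz}{1-\tau^2z^2}\Big\rangle\Big\langle\frac{\tilde Bz}{(1+\tau z)^2}\Big\rangle>0.\tag{14}$$

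In case (b) we also have $S'>0$ and $\langle\tilde B/z^2\rangle\ne0$.

For any rate $a_i=1/\tau$ with $u_i=0$,

$$v_i=2\tau^2\Big\langle\frac{Bz}{1-\tau^2z^2}\Big\rangle,\qquad w_i=-\tau^3\Big\langle\frac{Bz}{(1+\tau z)^2}\Big\rangle .\tag{15}$$

In case (a), take $m=k$ and all rates equal to $1/\tau$, so that $B=\tilde B$. By (13) to (15) and Lemma 7, this is a nondegenerate local minimizer. Its value tends to $\int_T^\infty g^2>0$, which settles case (a).

*Step 4: a slow cluster.* In case (b), fix one large $k$. Take $k$ rates equal to $1/\tau$ and $m-k$ rates equal to $\alpha=S'/(2(m-k))$. As $m\to\infty$, $(-1)^{m-k}B\to\tilde B$ near the spectrum of $-A_*$, together with its derivatives in $(\tau,S')$. Up to sign, the equations

$$\Big\langle\frac B{1+\tau z}\Big\rangle=0,\qquad\Big\langle\frac B{\alpha+z}\Big\rangle=0$$

therefore converge to (13). For every large $m$ they have a solution tending to that of (13), and there all $u_i$ vanish.

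At the fast rates, $v_iw_i<0$ by (14) and (15). At the slow rates, $v_i=v_i+u_i=2\alpha\langle B/(\alpha^2-z^2)\rangle$, so

$$\frac{v_iw_i}{2\alpha}\to-\langle\tilde B/z^2\rangle^2<0 .$$

By Lemma 7, we have a nondegenerate local minimizer for every large $m$. Its value tends to the squared norm of $\tilde r(t)=\langle\tilde Be^{-tz}\rangle$. This is positive because $\int_0^\infty t\,\tilde r(t)\,dt=\langle\tilde B/z^2\rangle\neq0$. ■

**Proof (Theorem 3(iii))** We adapt the sign classes and the insertion of an exponent used for uniform approximation in [2]. The sign pattern below refines the Cauchy index used in [3].

Write $g=\sum_jc_j^*e^{-\lambda_jt}$ with $\lambda_1<\dots<\lambda_n$. The coefficients do not all have the same sign. Let $a'$ minimize $V$ on $\Sigma$ at width $n-1$, with value $\ell>0$. For ordered rates, define the pattern

$$\pi_i=(-1)^{i-1}\operatorname{sign}v_i .$$

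By (4), on the set $\{V<\ell\}$ at width $n$, all rates lie in $(0,\infty)$ and all $v_i$ are non-zero. So $\pi$ is constant on each component of this set. The only global minimizer is $(\lambda_1,\dots,\lambda_n)$, where $\pi_i=\operatorname{sign}c_i^*$.

By Lemma 10, $a'$ has a pattern $\pi'\in\{\pm1\}^{n-1}$. Append to $a'$ a very large or a very small rate at which $F_{a'}\ne0$. By (4), both resulting points lie in $\{V<\ell\}$. The new factor of $B$ is close to $1$ or to $-1$, respectively, and a small rate shifts the indices by one. So their patterns have the forms $(\pi',*)$ and $(*,\pi')$.

If both equalled the pattern of the target, then $\operatorname{sign}c^*_i=\pi_i'=\operatorname{sign}c_{i+1}^*$ for all $i<n$, a contradiction. So one of the two points lies in a component without a global minimizer, and Lemma 9(b) applies. ■

**Proof (Proposition 4)** By Lemma 9(b), it suffices to exclude a local minimizer on $\Sigma'$ with $V>0$. A real root or conjugate pair on the circle can be moved slightly inside, to rates at which the non-zero rational error $BF$ does not vanish. This decreases $V$. So all roots are interior, and the optimal model $N/D$ is stationary.

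Write $N/D=N_0/D_0$ in lowest terms, with $\deg D_0=k$. By Bézout's identity, the first-order variations of the model fill the space $\{P/(D_0D):\deg P<m+k\}$. The error is orthogonal to this space, so it has $m+k$ zeros counted with multiplicity. Its numerator has degree less than $n+k\le m+k$. Hence the error vanishes, a contradiction. ■

**Proof (Corollary 5)** This is a singular perturbation argument [10]. Choose a small closed ball $K$ around $a^\circ$ with $\ell=\min_{\partial K}V>\min_KV=V(a^\circ)$. The flow (1) enters $\operatorname{int}K\cap\{V<\ell\}$ in finite time, and its rates stay distinct by uniqueness of solutions.

On a compact tube around this finite piece of trajectory, the Gram matrix $M(a)=\big(1/(a_i+a_l)\big)_{il}$ satisfies $M(a)\succeq\gamma I$ for some $\gamma>0$, and the optimal readout $c(a)$ is smooth. Let $s$ be training time multiplied by $\eta$. The deviation $e=c-c(a)$ obeys

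$$\frac{de}{ds}=-\frac2\eta\,e\,M(a)+O(1)$$

as long as $a$ is in the tube and $|e|\le|e(0)|+1$. So $|e(s)|\le|e(0)|e^{-2\gamma s/\eta}+O(\eta)$.

Since $\nabla_a\mathcal L(a,c(a))=\nabla V(a)$, Grönwall's inequality keeps $a$ within $O(\eta)$ of the solution of (1) on this time interval. For small $\eta$, the joint flow thus enters $\{a\in K,\ \mathcal L<\ell\}$. By Lemma 9(a) it stays there, and it exists for all time because the equation for $c$ is linear. As the loss is non-increasing, $\mathcal L\ge V(a^\circ)$ at all times. ■

## Appendix D. The discrete-time setting

Expansion in the orthonormal Laguerre functions with transforms $\sqrt2(1-s)^k/(1+s)^{k+1}$ is an isometry from $L^2(0,\infty)$ onto $\ell^2$ that preserves the order of a system. It sends $e^{-at}$ to a positive multiple of the sequence $(\rho^k)_{k\ge0}$, where $\rho=(1-a)/(1+a)$. So Theorem 3 and Proposition 4 also hold in discrete time, with modal poles in $(-1,1)$. The completely monotone kernels are replaced by the sequences $\sum_jc_j\rho_j^k$ with $c_j>0$ and $\rho_j\in(-1,1)$.
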